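\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\se}{\widehat{\mathrm{se}}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\LARGE\bf Forest Guided Smoothing\\[4pt] Without Sample Splitting}
\end{center}

\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A forest guided smoother is a local linear smoother whose bandwidth matrix is read off a random forest. In the original proposal, the forest and the smoother use different halves of the data. We ask when they can use the same data. Suppose that each of $B$ trees is grown on a random fraction $p$ of the $n$ observations. We show that the studentized smoother at a point, centered at its noiseless version, is asymptotically standard normal for every tree-growing rule if $p\log n\to0$, and for every axis-parallel rule if $p\{\log\log n+\log\min(B,n)\}\to0$. The trees need not be honest or balanced, and the bandwidth matrix need not concentrate. We assume a fixed dimension, a design density bounded above and below, sub-Gaussian errors, a smooth kernel, a uniformly consistent variance estimate, and a nondegenerate window holding polynomially many points. Neither condition on $p$ can be weakened for its class of rules (the first in dimension at least two). With undersmoothing, we obtain confidence intervals for a twice continuously differentiable regression function.
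\end{abstract}

\section{Introduction}

Verdinelli and Wasserman (2021) turn a random forest into a local linear smoother. At a target point $x$ they compute the second moment matrix of the forest weights, and they use its square root $H_x$ as a bandwidth matrix. The resulting forest guided smoother (FGS) comes with the standard errors of a linear estimator. These are justified by splitting the sample, so that the forest never sees the responses that are smoothed. In this paper we ask whether the split is needed.

Trees choose their cuts by looking at the responses. Without a split, $H_x$ might therefore settle on a window in which the noise happens to be large. The usual way to rule this out is to show that the selected bandwidth is close to a deterministic one. For a forest, that requires a detailed analysis of the tree algorithm. It can also be false, for example when a few long leaves dominate $H_x$.

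We show that subsampling can do the work of the split, whatever the tree algorithm is. Let $B\le\infty$ be the number of trees and let $p$ be the fraction of the data given to each tree. We impose regularity conditions on the data and the kernel, and we require that the final window is not too small. Then the usual normal limit holds, with no correction to the critical value,
\begin{align*}
&\text{for all tree rules} &&\text{if}\quad p\log n\to0,\\
&\text{for all axis-parallel rules} &&\text{if}\quad p\{\log\log n+\log(B\wedge n)\}\to0.
\end{align*}
Both conditions allow subsamples of size $n^\beta$ for any $\beta<1$. They also allow infinitely many trees, in which case every response is used by a fraction $p$ of them. When either condition fails, we construct a rule in the corresponding class for which the interval undercovers. For the first condition, this construction needs at least two covariates.

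\bigskip

{\bf Related Work.}
Bloniarz et al.\ (2016) and Friedberg et al.\ (2021) fit local linear models with the forest weights themselves. The confidence intervals of Friedberg et al., like those of Wager and Athey (2018) and Athey et al.\ (2019), require honest trees, which use separate responses for cutting and for averaging. They also require balanced splits, which CART-type rules do not guarantee (Cattaneo et al., 2025). Mentch and Hooker (2016) and Peng et al.\ (2022) do not require honesty. Their limits are centered at the mean of the forest, which includes the bias caused by reusing the responses.

Armstrong and Koles\'ar (2018) allow an arbitrary data-driven scalar bandwidth, at the price of a larger critical value. Stability and subsampling have been used to control data reuse by Chen et al.\ (2022), Zrnic and Jordan (2023) and Blanc (2023), and Soloff et al.\ (2024) show that bagging stabilizes any bounded algorithm. Section \ref{sec:other} compares these results with ours.

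Our proof borrows the leave-one-out form of Stein's method (Stein, 1972), the notion of stable compression (Bousquet et al., 2020), the estimation of sums by exponential minima (Cohen, 1997), volume sampling (Deshpande et al., 2006), and the device of branching over deleted members of a basis (Matou\v{s}ek, 1995). Our count of small leaves follows the count of potential nearest neighbors in Lin and Jeon (2006).

\bigskip

{\bf Paper Outline.}
Section \ref{sec:fgs} sets up the smoother on a single sample. Section \ref{sec:ci} states the central limit theorem and its consequences. Section \ref{sec:compress} describes the main idea of the proof. Section \ref{sec:examples} gives the examples showing that the conditions are sharp, and Section \ref{sec:disc} discusses what remains open. All proofs are in the appendix.

\section{Forest-Guided Smoothers on One Sample}
\label{sec:fgs}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent and identically distributed, with $X_i\in[0,1]^d$ and $d$ fixed. Write
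$$
Y_i=\mu(X_i)+\epsilon_i,\qquad \E[\epsilon_i\mid X_i]=0,\qquad \sigma_i^2=\sigma^2(X_i)=\E[\epsilon_i^2\mid X_i].
$$
We fix a target point $x\in(0,1)^d$, and we write $[n]=\{1,\ldots,n\}$.

Let $S_1,\ldots,S_B$ be independent, uniformly chosen subsets of $[n]$ of size $s$, and let $p=s/n$. Tree $b$ sees the observations in $S_b$ and an independent random seed. It returns a set $L_b\subset S_b$, the observations that share a leaf with $x$. A {\em tree rule} is any measurable way of doing this, and all trees use the same rule. The rule is {\em axis-parallel} if $L_b$ always consists of the points of $S_b$ in some product of intervals containing $x$. CART is axis-parallel, with or without feature subsampling and with any stopping rule. The rule, $s$ and $B$ may all change with $n$.

The second moment matrix of the forest weights is
$$
U=H_x^2=\frac1B\sum_{b=1}^BA_b,\qquad
A_b=\frac1{|L_b|}\sum_{i\in L_b}(X_i-x)(X_i-x)^T .
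$$
An empty leaf has $A_b=0$. When $B=\infty$, $U$ is the conditional mean of $A_1$ given the data. The bandwidth matrix is $hH_x$, and we work with its square
$$
\hat V=h^2U .
$$
The multiplier $h=h_n(U)$ may depend on $n$ and $U$. (The formula for $H_x^2$ in Verdinelli and Wasserman has an extra factor $1/n$, which can be absorbed into $h$.)

For a positive definite matrix $V$, let $\hat\beta(V)\in\mathbb R^{d+1}$ be the intercept and slopes from regressing $Y_i$ on $X_i-x$ with weights $K(V^{-1/2}(X_i-x))$. This regression uses all $n$ observations. We consider estimators
$$
\hat\theta(V)=\sum_j\omega_j\,e^T\hat\beta(h_j^2V)=\sum_{i=1}^n\ell_i(V)Y_i ,
$$
where the vector $e\ne0$, the finite grid of values $h_j>0$ and the numbers $\omega_j$ are fixed, and $\sum_j\omega_j=1$. With the one-point grid $h_1=1$, the choice $e=e_1=(1,0,\ldots,0)^T$ gives the FGS. The other coordinate vectors give the local slopes used to measure variable importance. A longer grid gives the generalized jackknife.

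The estimate, its noiseless version and its standard error are
$$
\hat\theta=\hat\theta(\hat V),\qquad
\bar\theta=\sum_i\ell_i(\hat V)\mu(X_i),\qquad
\se=\Bigl(\sum_i\ell_i^2(\hat V)\hat\sigma^2(X_i)\Bigr)^{1/2}.
$$
The interval is $C_n=\hat\theta\pm z_{\alpha/2}\,\se$. It ignores the dependence of $\hat V$ on the responses.

We need two more definitions. The effective sample size of $V$ is
$$
N(V)=n\prod_{j=1}^d\min\{1,\lambda_j(V)^{1/2}\},
$$
where the $\lambda_j(V)$ are the eigenvalues. The distance between positive definite matrices is the Thompson metric
$$
\rho(V,V')=\min\{t\ge0:\ e^{-t}V\preceq V'\preceq e^tV\}.
$$

\section{Confidence Intervals}
\label{sec:ci}

\subsection{A Central Limit Theorem}

We make the following assumptions.

\smallskip

(A1) The density of $X_i$ is bounded above and away from zero on $[0,1]^d$.

\smallskip

(A2) There are constants $\kappa,\sigma_0>0$ such that $\E[e^{t\epsilon_i}\mid X_i]\le e^{\kappa^2t^2/2}$ for all $t$, and $\sigma_i\ge\sigma_0$. Also, $\sup_z|\hat\sigma^2(z)-\sigma^2(z)|\stackrel{P}{\to}0$. The estimate $\hat\sigma$ may use the same data.

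\smallskip

(A3) $K$ is nonnegative, spherically symmetric, infinitely differentiable and supported in the unit ball, and $K(0)>0$.

\smallskip

(A4) The functions $\log h_n$ are deterministic and Lipschitz for $\rho$, with a constant free of $n$. There is a $\delta>0$ such that, with probability tending to one,
$$
N(\hat V)\ge n^\delta\qquad\text{and}\qquad\lambda_{\min}(U)\ge n^{-1/\delta}.
$$

\begin{theorem}
\label{thm:clt}
Assume (A1)--(A4) and let $1\le B\le\infty$. Suppose that either
\begin{enumerate}
\item[(i)] $p\log n\to0$, or
\item[(ii)] the tree rule is axis-parallel and $p\{\log\log n+\log(B\wedge n)\}\to0$.
\end{enumerate}
Then
$$
\frac{\hat\theta-\bar\theta}{\se}\rightsquigarrow N(0,1),
$$
and so $\P(\bar\theta\in C_n)\to1-\alpha$.
\end{theorem}

No smoothness of $\mu$ is needed. The matrix $H_x$ may remain random in the limit, may be badly conditioned, and need not shrink. Assumption (A4) involves only quantities that are computed from the forest. It also follows from simple conditions on the leaves.

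\begin{proposition}
\label{prop:leaf}
Assume (A1) and let $h$ be a constant. Then (A4) holds if, for some $c_0>0$, either
\begin{enumerate}
\item[(a)] every leaf $L_b$ has at least $n^{c_0}$ points, or
\item[(b)] the rule is axis-parallel, every leaf $L_b$ has at least $d$ points, and $s\le n^{1-c_0}$.
\end{enumerate}
\end{proposition}

Thus, under (A1)--(A3) alone, Theorem \ref{thm:clt} applies with $h=1$ to a CART forest that has subsamples of size $n^\beta$ with $0<\beta<1$, minimum leaf size $d$, and any number of trees.

\subsection{Covering the Regression Function}

Theorem \ref{thm:clt} gives a variability interval, that is, an interval for the smoothed target $\bar\theta$. To cover $\mu(x)$, it remains to bound the ordinary smoothing bias.

\begin{corollary}
\label{cor:ci}
Assume (A1)--(A3) and condition (i) or (ii) of Theorem \ref{thm:clt}. Let $e=e_1$. Let $\mu$ be twice continuously differentiable on $[0,1]^d$, and suppose it depends only on the coordinates in $\mathcal S\subset[d]$. Then $\P(\mu(x)\in C_n)\to1-\alpha$ in each of the following cases.
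\begin{enumerate}
\item[(a)] (A4) holds and $N(\hat V)^{1/2}\sum_{j\in\mathcal S}\hat V_{jj}\stackrel{P}{\to}0$.
\item[(b)] The leaves are nonempty, $h$ is the solution of
$$
n\det(hH_x)\{\tr(h^2H_x^2)\}^2=1/\log n,
$$
and, for some $c_0>0$, we have $\det H_x\ge n^{-1+c_0}\|H_x\|^d$ with probability tending to one.
\end{enumerate}
\end{corollary}

In (a), the bandwidth may stay large in the irrelevant directions. In (b), the forest supplies only the shape of the window, and the one requirement is that this shape is not extremely flat. When $d=1$ that requirement always holds.

\subsection{Comparison With Other Methods}
\label{sec:other}

The theorem of Verdinelli and Wasserman (2021) uses a split sample, and it assumes that $H_x$ is asymptotically a scalar sequence times a fixed matrix. Theorem \ref{thm:clt} removes both requirements from the analysis of the stochastic error. In exchange, it needs subsampling, a smooth kernel and the global bounds in (A1) and (A2). We do not revisit their expansion of the bias.

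It matters that the forest is used only through $H_x$. Suppose that the responses are pure Gaussian noise. Let each tree compare the cubes centered at $x$ that hold $k$ and $2k$ of its points, and keep the one with the larger mean response. The forest estimate then has bias of order $k^{-1/2}$, however small $p$ is. For fixed $k\ge d$ and $s=n^\beta$, the FGS built on this same forest has a valid interval.

Chen et al.\ (2022) remove sample splitting from debiased machine learning. They assume that the first stage is consistent, and their result for bagging takes $s=o(\sqrt n)$. The bounds of Soloff et al.\ (2024) measure changes in a bagged output against the range of the base algorithm. Here the relevant changes are relative to $U$, which can be polynomially smaller than that range. The information bound of Blanc (2023) grows with the number of subsamples queried, whereas we allow $B=\infty$. Zrnic and Jordan (2023) randomize the selection and widen the interval. We randomize only inside the proof.

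\section{Compressing the Forest}
\label{sec:compress}

The proof replaces $U$ by an approximation that is determined by a bounded number of trees. For finite $B$ and $R\subset[B]$, let $U(R)=B^{-1}\sum_{b\in R}A_b$.

\begin{lemma}
\label{lem:sketch}
For each $\eta\in(0,1)$ there is an $m=m(d,\eta)$ with the following property. Given a suitable array of independent standard exponential variables, one can compute from positive semidefinite matrices $(A_b:b\in R)$ a matrix $\tilde U(R)$ and a set $\core(R)\subset R$ of size at most $m$ such that:
\begin{enumerate}
\item[(a)] $\tilde U(R')=\tilde U(R)$ whenever $\core(R)\subset R'\subset R$;
\item[(b)] if $U(R)$ is nonsingular, then $\rho(\tilde U(R),U(R))\le\eta$ with probability at least $1-\eta$ over the exponential variables.
\end{enumerate}
\end{lemma}

The number $m$ does not depend on $B$ or on the conditioning of the matrices. The trees in the core have seen at most a fraction $mp$ of the data. This alone proves nothing, because all the trees take part in deciding which ones form the core. Property (a) deals with this. If observation $i$ lies in none of the core subsamples, then deleting every tree that saw it leaves the approximation unchanged. So the approximation equals its out-of-bag version, which does not involve $\epsilon_i$.

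If $i$ does lie in a core subsample, we delete that tree, recompute the core and repeat. After $k$ deletions there are at most $m^k$ cases, and each concerns roughly a fraction $p^k$ of the data. Their total effect is of order $\{p\log(BM)\}^{1/2}$, where $M$ is the number of distinguishable bandwidth matrices that the forest could have produced. We show that $M$ is polynomial in $n$ in general, and polynomial in $B\log n$ for axis-parallel trees. This gives the two conditions.

\bigskip

{\bf Remark:}
Part (i) of Theorem \ref{thm:clt} uses nothing about trees. The same proof works when $A_b$ is any uniformly bounded positive semidefinite matrix computed from a subsample and a seed.

\section{Examples Where Coverage Fails}
\label{sec:examples}

In the next result there is no smoothing bias, so any loss of coverage is due to reusing the data.

\begin{theorem}
\label{thm:sharp}
Let $X_i$ be uniform on $[0,1]^d$, let $\mu=0$, and let $\epsilon_i\sim N(0,1)$ be independent of $X_i$. Let $K$ satisfy (A3), let $\hat\sigma=1$, and let $\hat\theta$ be the FGS with $h=1$. Fix $\alpha\in(0,1)$ and sequences $s$ and $B$.
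\begin{enumerate}
\item[(i)] If $d\ge2$ and $\liminf p\log n>0$, there are tree rules, whose cells at $x$ are rotated boxes, such that (A4) holds and
$$
\limsup_{n\to\infty}\P(\mu(x)\in C_n)<1-\alpha .
$$
\item[(ii)] If $d\ge1$ and $\liminf p\{\log\log n+\log(B\wedge n)\}>0$, there are axis-parallel rules with the same properties.
\end{enumerate}
\end{theorem}

The result also holds along subsequences. So the conditions of Theorem \ref{thm:clt} are necessary for a guarantee over the whole class of rules.

The first example is for small forests. A tree examines $M$ weakly correlated windows and picks the one in which its own responses are largest. This shifts the studentized FGS by an amount of order $(p\log M)^{1/2}$. Nested cubes provide about $\log n$ windows, and thin rotated boxes provide a power of $n$.

The second example is for large forests. Each tree returns a cube whose side is the exponential of a noisy estimate of $W$. Here $W$ is the standardized derivative of the studentized smoother with respect to the log bandwidth. Averaging removes the noise and leaves $U\propto e^{\lambda W}I$ for a small $\lambda>0$. The bandwidth then moves in the direction that increases the estimate. This averaging takes about $e^{2\lambda^2/p}$ trees, which explains the term $p\log B$.

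\section{Discussion}
\label{sec:disc}

The rules in Theorem \ref{thm:sharp} are built to fail. They show what can be guaranteed without examining the tree algorithm. They do not show that CART undercovers when $p$ is constant, and we leave open that case and the case of the ordinary bootstrap.

Our results are asymptotic and concern a single target point in fixed dimension. The constants in the proof are large, so it does not say how small $p$ should be for a given $n$. Bands over $x$, growing $d$ and nonsmooth kernels would each need further arguments.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Armstrong, T. B. and Koles\'ar, M. (2018). A simple adjustment for bandwidth snooping. {\em Review of Economic Studies} 85.

Athey, S., Tibshirani, J. and Wager, S. (2019). Generalized random forests. {\em Annals of Statistics} 47.

Blanc, G. (2023). Subsampling suffices for adaptive data analysis. arXiv:2302.08661.

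Bloniarz, A., Talwalkar, A., Yu, B. and Wu, C. (2016). Supervised neighborhoods for distributed nonparametric regression. {\em AISTATS}.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. {\em ESAIM: Probability and Statistics} 9.

Bousquet, O., Hanneke, S., Moran, S. and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. {\em COLT}.

Cattaneo, M. D., Klusowski, J. M. and Yu, R. R. (2025). Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381.

Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

Cohen, E. (1997). Size-estimation framework with applications to transitive closure and reachability. {\em Journal of Computer and System Sciences} 55.

Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. {\em Theory of Computing} 2.

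Friedberg, R., Tibshirani, J., Athey, S. and Wager, S. (2021). Local linear forests. {\em Journal of Computational and Graphical Statistics} 30.

Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. {\em Journal of the American Statistical Association} 101.

Matou\v{s}ek, J. (1995). On geometric optimization with few violated constraints. {\em Discrete and Computational Geometry} 14.

Mentch, L. and Hooker, G. (2016). Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. {\em Journal of Machine Learning Research} 17.

Peng, W., Coleman, T. and Mentch, L. (2022). Rates of convergence for random forests via generalized U-statistics. {\em Electronic Journal of Statistics} 16.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. {\em Journal of Machine Learning Research} 25.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. {\em Proceedings of the Sixth Berkeley Symposium} 2.

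Verdinelli, I. and Wasserman, L. (2021). Forest guided smoothing. arXiv:2103.05092.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. {\em Journal of the American Statistical Association} 113.

Zrnic, T. and Jordan, M. I. (2023). Post-selection inference via algorithmic stability. {\em Annals of Statistics} 51.

\endgroup

\section*{Appendix}

The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$. They do not depend on $\eta$ unless we say so. We take $n$ large, and we write $P_X$ for the law of $X_i$.

We use the relative Vapnik--Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form. Fix a class of sets of finite VC dimension, draw $k\le n$ independent points from $P_X$, and let $t\ge\log n$. With probability at least $1-e^{-t}$, every set $D$ in the class satisfies
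\begin{equation}
\label{eq:vc}
\tfrac12kP_X(D)-Ct\ \le\ \#\{\text{points in }D\}\ \le\ 2kP_X(D)+Ct .
\end{equation}
We apply this to single sets and to intersections of a bounded number of ellipsoids and half-spaces.

\subsection*{A.1\quad The weights}

Define
$$
v_i(V)=\frac{\ell_i(V)}{(\sum_l\ell_l^2(V)\sigma_l^2)^{1/2}},\qquad Z(V)=\sum_iv_i(V)\epsilon_i .
$$
Call $V$ {\em admissible} if $N(V)\ge n^{\delta/2}$. Its window is
$$
D(V)=\{z\in[0,1]^d:\ |V^{-1/2}(z-x)|\le2\max\nolimits_jh_j\}.
$$
Let $Q$ be the cube of $d\times d$ matrices with entries in $[-1/(2d),1/(2d)]$. For $\Delta\in Q$, define $V_\Delta$ by
$$
V_\Delta^{-1}=V^{-1/2}(I+\Delta)^T(I+\Delta)V^{-1/2}.
$$
If $\rho(V,V')$ is below a small constant, then $V'=V_\Delta$ for some $\Delta\in Q$ with $\|\Delta\|\le\rho(V,V')$. Indeed, we can take $I+\Delta=(V^{1/2}V'^{-1}V^{1/2})^{1/2}$.

For a smooth function $\phi$ on $Q$, applying the fundamental theorem of calculus in each coordinate gives
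\begin{equation}
\label{eq:sob}
\sup_Q|\nabla\phi|\le C\sum_{|\iota|\le d^2+1}\int_Q|\partial^\iota\phi| ,
\end{equation}
where $\iota$ is a multi-index.

\begin{lemma}
\label{lem:weights}
With probability tending to one, the following holds for all admissible $V$. The window $D(V)$ contains at most $CN(V)$ design points. For every $\Delta\in Q$ the weights $v_i(V_\Delta)$ are well defined, and for $|\iota|\le d^2+1$,
$$
|\partial_\Delta^\iota v_i(V_\Delta)|\le CN(V)^{-1/2}\,1\{X_i\in D(V)\}.
$$
\end{lemma}

{\sc Proof.}
Let $N=N(V)$, and let $G$ be $V^{1/2}$ with its eigenvalues truncated at 1. Put $u=G^{-1}(z-x)$, and let $r_i=(1,u^T)^T$ evaluated at $z=X_i$. Since $|u|^2\le|V^{-1/2}(z-x)|^2+|z-x|^2$, we have $|u|\le C$ on $D(V)$. Hence $nP_X(D(V))\le CN$, and (\ref{eq:vc}) gives the count.

The kernel weights for $h_j^2V_\Delta$ are
$$
K_{ij}(\Delta)=K\bigl(h_j^{-1}(I+\Delta)V^{-1/2}(X_i-x)\bigr).
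$$
They vanish outside $D(V)$ and have bounded derivatives in $\Delta$. For a small $c_1\in(0,1)$, the ellipsoid $\{|u|\le c_1\}$ lies inside $[0,1]^d$, and all the kernel weights exceed $K(0)/2$ on it.

Let $(y_0,y)\in\mathbb R\times\mathbb R^d$ be a unit vector. On a cap that occupies a fixed fraction of this ellipsoid, $|y_0+y^Tu|\ge|y_0|+c_1|y|/2\ge c_1/2$. By (\ref{eq:vc}), every such cap holds at least $cN$ points. Therefore
$$
\Gamma_j(\Delta)=N^{-1}\sum_iK_{ij}(\Delta)r_ir_i^T\succeq cI,
$$
and the derivatives of $\Gamma_j$ and $\Gamma_j^{-1}$ are bounded. With $\tilde e=\mathrm{diag}(1,G^{-1})e$,
$$
\ell_i(V_\Delta)=N^{-1}\sum_j\omega_jK_{ij}(\Delta)\,\tilde e^T\Gamma_j(\Delta)^{-1}r_i .
$$
So $\ell_i$ and its derivatives are at most $C|\tilde e|N^{-1}1\{X_i\in D(V)\}$ in absolute value. Also $\sum_i\ell_ir_i=\tilde e$, and the Cauchy--Schwarz inequality gives $\sum_i\ell_i^2\ge c|\tilde e|^2/N$. Since $\sigma_0\le\sigma_i\le\kappa$, the claim follows from the chain rule.
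\done

For a nonempty $J\subset[B]$, let $S_J=\bigcap_{b\in J}S_b$.

\begin{lemma}
\label{lem:overlap}
Let $B\le n^C$. With probability tending to one, for all $J$ with $1\le|J|\le\log n$ and all admissible $V$,
\begin{align*}
|S_J|&\le2np^{|J|}+C\log^2n,\\
\#\{i\in S_J:X_i\in D(V)\}&\le C\{p^{|J|}N(V)+\log^2n\}.
\end{align*}
\end{lemma}

{\sc Proof.}
For $I\subset[n]$ we have $\P(I\subset S_J)\le p^{|I||J|}$. Summing over $I$ gives $\E\,2^{|S_J|}\le\exp(np^{|J|})$. Hence $\P(|S_J|>2np^{|J|}+t)\le2^{-t}$. There are at most $\exp(C\log^2n)$ sets $J$, so a union bound gives the first claim. For the second, condition on the subsamples and apply (\ref{eq:vc}) to each $S_J$, with $t$ a large multiple of $\log^2n$.
\done

\subsection*{A.2\quad Counting bandwidth matrices}

\begin{lemma}
\label{lem:net}
Let $B\le n^C$ and $\eta\in(0,1)$. There is a set $\mathcal U$ of positive definite matrices, determined by the design and the subsamples, such that $\min_{U'\in\mathcal U}\rho(U,U')\le\eta$ with probability tending to one, and $\log|\mathcal U|\le C_\eta\log n$. For axis-parallel rules we can take $\log|\mathcal U|\le C_\eta(\log B+\log\log n)$.
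\end{lemma}

{\sc Proof.}
A $\rho$-ball of radius $\log r$ can be covered by $(Cr^2/\eta)^{d^2}$ balls of radius $\eta$. To see this, move its center to $I$ by a congruence, and take a net of mesh $\eta/r$ in operator norm. With probability tending to one, $n^{-1/\delta}I\preceq U\preceq dI$. This gives the first bound.

Now let the rule be axis-parallel. Apply (\ref{eq:vc}) to every subsample, with $t$ a large multiple of $\log n$, and call the resulting additive error $E_n\asymp\log n$. Consider a box $\mathcal B\subset[0,1]^d$ that contains $x$ and defines the leaf $L_b$.

{\em Large boxes.} Suppose that $sP_X(\mathcal B)\ge16E_n$. Then the leaf has at least $\frac7{16}sP_X(\mathcal B)$ points. Let $G$ be the diagonal matrix of side lengths. For a small $c$ and any unit vector $y$, the slab $\{z\in\mathcal B:|y^TG^{-1}(z-x)|\le c\}$ has probability at most $P_X(\mathcal B)/16$. So it holds at most $\frac3{16}sP_X(\mathcal B)$ points of $S_b$, which is less than half of the leaf. It follows that
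\begin{equation}
\label{eq:large}
\tfrac12c^2G^2\preceq A_b\preceq dG^2 .
\end{equation}
The sides lie in $[c/n,1]$. Rounding them to powers of 2 leaves at most $(C\log n)^d$ possibilities.

{\em Small boxes.} Otherwise $\mathcal B$ lies in the set
$$
\mathcal Z=\Bigl\{z\in[0,1]^d:\ \prod\nolimits_j|z_j-x_j|\le C(\log n)/s\Bigr\}.
$$
The set $\{y\in[-1,1]^d:\prod_j|y_j|\le t\}$ has volume at most $Ct\{1+\log_+(1/t)\}^{d-1}$. So $\mathcal Z$ has volume at most $C(\log n)^d/s$, and it holds at most $C(\log n)^d$ points of $S_b$. A leaf is determined by at most $2d$ of its points, one on each face of its bounding box. Hence there are at most $(\log n)^C$ such leaves.

We have found a list of $B(\log n)^C$ matrices, not depending on the responses, such that each $A_b$ lies between $cF$ and $CF$ for some $F$ in the list.

Write $BU=\sum zz^T$, where $z$ runs over the $dB$ columns of the matrices $A_b^{1/2}$. If $U$ is nonsingular, choose $d$ of these columns with the largest absolute determinant. By Cramer's rule, every $z$ is a combination of them with coefficients in $[-1,1]$. Let $A$ be the sum of $A_b$ over the distinct trees that own the chosen columns. Then $zz^T\preceq dA$ for every $z$, and so $A/B\preceq U\preceq d^2A$. Thus $U$ is within distance $\log(CB)$ of a sum of at most $d$ matrices from the list. There are at most $(B\log n)^C$ such sums. Covering a ball of radius $\log(CB)$ around each nonsingular one gives $\mathcal U$.
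\done

\subsection*{A.3\quad Proof of Lemma \ref{lem:sketch}}

Write $U(R)=\sum zz^T$, where $z$ runs over the labeled columns of $(A_b/B)^{1/2}$ for $b\in R$. In a {\em race}, each contestant has a nonnegative weight and its own standard exponential variable. Its time is that variable divided by its weight, and the smallest time wins. Ties are broken in a fixed order. A contestant wins with probability proportional to its weight, and the winning time is exponential with rate equal to the total weight. Different races use independent variables. The variables are attached to the labels, and they are the same for every $R$.

If $U(R)$ is singular, put $\tilde U(R)=I$ and $\core(R)=\emptyset$. Otherwise proceed in three steps.
\begin{enumerate}
\item Race the sets of $d$ columns, with their squared determinants as weights. Let $F$ be the matrix formed by the winning columns.
\item For each $j\in[d]$, race the columns $z$ with weights $(F^{-1}z)_j^2$. Let $t_j$ be the winning time, and put $P=\mathrm{diag}(t_1^{1/2},\ldots,t_d^{1/2})F^{-1}$.
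\item Race the columns $r$ times, with weights $|Pz|^2$. If the winners are $z_1,\ldots,z_r$ and the winning times are $t_1',\ldots,t_r'$, put
$$
\tilde U(R)=\frac{\sum_{l=1}^rz_lz_l^T/|Pz_l|^2}{\sum_{l=1}^rt_l'} .
$$
\end{enumerate}
The core is the set of trees that own a winning column in some step. Its size is at most $m=2d+r$. Removing other trees removes only losers, so each step in turn has the same outcome. In the singular case, $U(R')$ is singular for every $R'\subset R$. This proves (a).

For (b), replace every $z$ by $U(R)^{-1/2}z$. This changes no winner, no time in steps 2 and 3, and not the distance $\rho(\tilde U(R),U(R))$. So we may assume that $U(R)=I$.

Let $\hat F$ be $F$ with its columns scaled to unit length. By the Cauchy--Binet formula, the weights in step 1 sum to one. Hence
$$
\P(|\det\hat F|\le t)\le t^2\Bigl(\sum|z|^2\Bigr)^d=t^2d^d .
$$
Let $y_j$ be row $j$ of $F^{-1}$. The $j$th race in step 2 has total weight $|y_j|^2$. So row $j$ of $P$ is $y_j/|y_j|$ times the square root of a standard exponential variable. The vectors $y_j/|y_j|$ are also the normalized rows of $\hat F^{-1}$. It follows that, with probability at least $1-\eta/2$, both $\|P\|$ and $\|P^{-1}\|$ are bounded by a constant depending only on $d$ and $\eta$.

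Condition on such a $P$, and let $w=\tr(PP^T)$. The terms in the numerator of $\tilde U(R)$ are independent with mean $I/w$. The terms in the denominator are independent with mean $1/w$. Their variances, as well as $w$ and $1/w$, are bounded in terms of $d$ and $\eta$. Chebyshev's inequality gives (b) once $r=r(d,\eta)$ is large enough.
\done

\subsection*{A.4\quad Selection by a small core}

In this subsection only the errors are random. We condition on the design, the subsamples, the seeds and the exponential variables. We assume that the conclusions of Lemmas \ref{lem:weights} and \ref{lem:overlap} hold.

Let $\mathcal V$ be a fixed finite set of admissible matrices. For each $R\subset[B]$, let $V(R)\in\mathcal V$ be a function of the errors $(\epsilon_i:i\in\bigcup_{b\in R}S_b)$. Suppose there are sets $\core(R)\subset R$ of size at most $m$, where $m\ge2$ is fixed, such that
\begin{equation}
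\label{eq:stable}
V(R')=V(R)\quad\text{whenever}\quad\core(R)\subset R'\subset R .
\end{equation}
Let $a_i(V)$ be fixed numbers with $|a_i(V)|\le CN(V)^{-1/2}1\{X_i\in D(V)\}$. Put
$$
T(V)=\sum_ia_i(V)\epsilon_i,\qquad\tau^2(V)=\sum_ia_i^2(V)\sigma_i^2,\qquad\tilde V=V([B]).
$$

\begin{lemma}
\label{lem:stein}
Suppose that $p\to0$ and that $\Lambda=1+\log B+\log|\mathcal V|$ is $O(\log n)$. If $|g|,|g'|,|g''|\le1$, then
$$
\bigl|\E\bigl[T(\tilde V)g(T(\tilde V))-\tau^2(\tilde V)g'(T(\tilde V))\bigr]\bigr|\le C_m\sqrt{p\Lambda}+o(1).
$$
The bound is uniform in $g$, in the numbers $a_i(V)$ and in the conditioning variables.
\end{lemma}

{\sc Proof.}
Define
$$
\xi_i(V)=a_i(V)\epsilon_i\,g(T(V))-a_i^2(V)\sigma_i^2\,g'(T(V)).
$$
We must bound $|\E\sum_i\xi_i(\tilde V)|$. Let $R_i=\{b:i\notin S_b\}$ and $V_i=V(R_i)$. The out-of-bag matrix $V_i$ does not depend on $\epsilon_i$. Condition on the other errors, and expand $g$ and $g'$ around $T(V_i)-a_i(V_i)\epsilon_i$. The terms of order one and two in $a_i(V_i)$ have total mean zero, so
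\begin{equation}
\label{eq:loo}
|\E\,\xi_i(V_i)|\le C\,\E|a_i(V_i)|^3 .
\end{equation}

{\em Step 1: grouping the observations.}
Let $k_0=\lceil\log n/\log(1/p)\rceil$. Then $np^{k_0}\le1$. Since $p\to0$, we also have $k_0=o(\log n)$ and $m^{k_0}=n^{o(1)}$.

We define nodes $(J,I)$ recursively, where $J$ is a set of deleted trees and $I$ is a set of observations. The root is $(\emptyset,[n])$. At a node with $|J|<k_0$, list $\core([B]\setminus J)$ as $b_1<\cdots<b_q$. Its children are
$$
\Bigl(J\cup\{b_l\},\ (I\cap S_{b_l})\setminus(S_{b_1}\cup\cdots\cup S_{b_{l-1}})\Bigr),\qquad l=1,\ldots,q .
$$
The observations in $I^\circ=I\setminus(S_{b_1}\cup\cdots\cup S_{b_q})$ stay at the node.

There are at most $m^k$ nodes at depth $k$. For $k\ge1$ each has $|J|=k$ and $I\subset S_J$. The sets $I^\circ$, together with the sets $I$ at depth $k_0$, partition $[n]$. If $i\in I^\circ$, then $\core([B]\setminus J)\subset R_i\subset[B]\setminus J$. By (\ref{eq:stable}),
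\begin{equation}
\label{eq:block}
V_i=V([B]\setminus J)\qquad\text{for all }i\in I^\circ .
\end{equation}
In particular, $V_i=\tilde V$ for the observations that stay at the root. By Lemma \ref{lem:overlap}, at most $Cm^{k_0}\log^2n=n^{o(1)}$ observations reach depth $k_0$.

For every $V\in\mathcal V$ we have $\max_i|a_i(V)|\le Cn^{-\delta/4}$ and $\sum_ia_i^2(V)\le C$. By (\ref{eq:block}), each set $I^\circ$ contributes at most $Cn^{-\delta/4}$ to $\sum_i|a_i(V_i)|^3$. There are $n^{o(1)}$ such sets and $n^{o(1)}$ other observations. So (\ref{eq:loo}) gives
\begin{equation}
\label{eq:oob}
\Bigl|\E\sum_i\xi_i(V_i)\Bigr|\le n^{-\delta/4+o(1)} .
\end{equation}

{\em Step 2: bounding each group.}
For $1\le k\le k_0$, the sets $I$ and $I^\circ$ at depth $k$ are random, but they belong to the fixed family
$$
\mathcal I_k=\Bigl\{S_J\setminus\bigcup\nolimits_{b\in J'}S_b:\ |J|=k,\ |J'|\le m(k+1)\Bigr\}.
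$$
We have $\log(2|\mathcal I_k||\mathcal V|)\le C_mk\Lambda$. By Lemma \ref{lem:overlap}, for $I\in\mathcal I_k$ and $V\in\mathcal V$,
$$
\sum_{i\in I}a_i^2(V)\le C(p^k+n^{-\delta/4}).
$$
Let $M_k$ be the maximum of $|\sum_{i\in I}\xi_i(V)|$ over these $I$ and $V$, with $M_k=0$ if $\mathcal I_k$ is empty. Since $g(T(V))$ and $g'(T(V))$ do not depend on $i$,
$$
\Bigl|\sum_{i\in I}\xi_i(V)\Bigr|\le\Bigl|\sum_{i\in I}a_i(V)\epsilon_i\Bigr|+\kappa^2\sum_{i\in I}a_i^2(V).
$$
The maximal inequality for sub-Gaussian variables now gives
$$
\E M_k\le C_m\sqrt{k\Lambda}\,(p^{k/2}+n^{-\delta/8}).
$$

{\em Step 3: adding up.}
In $\sum_i\{\xi_i(\tilde V)-\xi_i(V_i)\}$, the observations that stay at the root cancel. Group the remaining terms $\xi_i(\tilde V)$ by the sets $I$ at depth one. Group the remaining terms $\xi_i(V_i)$ by the partition in Step 1, using (\ref{eq:block}). This gives
$$
\Bigl|\sum_i\{\xi_i(\tilde V)-\xi_i(V_i)\}\Bigr|\le mM_1+\sum_{k=1}^{k_0-1}m^kM_k+n^{-\delta/4+o(1)}\bigl(1+\max_i|\epsilon_i|\bigr).
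$$
Eventually $m\sqrt p\le1/2$, and then $\sum_{k\ge1}\sqrt k\,(m\sqrt p)^k\le Cm\sqrt p$. Also $\E\max_i|\epsilon_i|\le C\sqrt{\log n}$. So the right side has mean at most $C_m\sqrt{p\Lambda}+n^{-\delta/8+o(1)}$. Combining this with (\ref{eq:oob}) proves the lemma.
\done

\subsection*{A.5\quad Proof of Theorem \ref{thm:clt}}

By (A2), $\se^2/\sum_i\ell_i^2(\hat V)\sigma_i^2\stackrel{P}{\to}1$. So it suffices to show that $Z(\hat V)\rightsquigarrow N(0,1)$. Write $\Psi(U)=h_n(U)^2U$. By (A4), $\Psi$ is Lipschitz for $\rho$. Also, $\log N(V)$ is Lipschitz for $\rho$, by the monotonicity of eigenvalues.

{\em Step 1: reducing the number of trees.}
Let $B_0=\lceil n^{2/\delta+2}\rceil$. If $B>B_0$, let $U_0$ be the average of the first $B_0$ matrices $A_b$. Given the data, the $A_b$ are independent, identically distributed and bounded. Hence $\|U-U_0\|=O_P(B_0^{-1/2})$, and so $\rho(U,U_0)=O_P(1/n)$. By Lemma \ref{lem:weights},
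$$
\sup_Q|\nabla_\Delta Z(\hat V_\Delta)|\le C\sqrt n\max_i|\epsilon_i|=O_P(\sqrt{n\log n}).
$$
Thus $Z(\Psi(U))-Z(\Psi(U_0))\stackrel{P}{\to}0$. The smaller forest satisfies (A4) with $\delta/2$ in place of $\delta$, and $B\wedge n$ is unchanged. We may therefore assume that $B\le n^C$. In that case $\log B\le C\log(B\wedge n)$.

{\em Step 2: compressing.}
Fix a small $\eta>0$. Take $\mathcal U$ from Lemma \ref{lem:net}. Take $\tilde U(R)$ from Lemma \ref{lem:sketch}, with exponential variables independent of everything else. Let $\mathcal V$ consist of the identity matrix and the admissible members of $\Psi(\mathcal U)$. Let $V(R)$ be the member of $\mathcal V$ closest to $\Psi(\tilde U(R))$, with ties broken in a fixed order. If $\tilde U(R)$ is singular, let $V(R)$ be the identity.

Then $V(R)$ depends on the errors only through the trees in $R$, and (\ref{eq:stable}) holds. Under either (i) or (ii), we have $p\Lambda\to0$. So the bound in Lemma \ref{lem:stein} tends to zero for each fixed $\eta$.

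With probability tending to one, some $U'\in\mathcal U$ is within $\eta$ of $U$, and $\Psi(U')$ is admissible by (A4). Lemma \ref{lem:sketch}(b) and the triangle inequality then give
\begin{equation}
\label{eq:close}
\P\{\rho(\tilde V,\hat V)\le C\eta\}\ge1-\eta-o(1).
\end{equation}

{\em Step 3: normality at $\tilde V$.}
Apply Lemma \ref{lem:stein} with $a_i=v_i$, so that $\tau=1$. Take $g(z)$ to be $\cos(tz)/(1+t^2)$ and $\sin(tz)/(1+t^2)$. The conditional characteristic function $\phi_n$ of $Z(\tilde V)$ then satisfies $\phi_n'(t)+t\phi_n(t)\to0$, uniformly on bounded intervals. Since $\phi_n(0)=1$, it follows that $\phi_n(t)\to e^{-t^2/2}$. This is uniform over a set of conditioning variables whose probability tends to one. Hence $Z(\tilde V)\rightsquigarrow N(0,1)$.

{\em Step 4: passing from $\tilde V$ to $\hat V$.}
Fix $\Delta\in Q$ and $|\iota|\le d^2+1$. Apply Lemma \ref{lem:stein} with $a_i(V)=\partial_\Delta^\iota v_i(V_\Delta)$ and $g(z)=z/\sqrt{1+z^2}$. Since $zg(z)\ge|z|-1$, we get, conditionally as in A.4,
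$$
\E|\partial_\Delta^\iota Z(\tilde V_\Delta)|\le1+\max_{V\in\mathcal V}\tau^2(V)+o(1)\le C+o(1),
$$
uniformly in $\Delta$. The constant $C$ comes from Lemma \ref{lem:weights} and does not depend on $\eta$. By (\ref{eq:sob}), the same kind of bound holds for $\E\sup_Q|\nabla_\Delta Z(\tilde V_\Delta)|$.

On the event in (\ref{eq:close}), $\hat V=\tilde V_\Delta$ for some $\Delta$ with $\|\Delta\|\le C\eta$. Markov's inequality gives
$$
\limsup_{n\to\infty}\P\{|Z(\hat V)-Z(\tilde V)|>\sqrt\eta\}\le C\sqrt\eta .
$$
The law of $Z(\hat V)$ does not depend on $\eta$. Combining this with Step 3 and letting $\eta\to0$ completes the proof.
\done

\subsection*{A.6\quad Proofs of Proposition \ref{prop:leaf} and Corollary \ref{cor:ci}}

{\sc Proof of Proposition \ref{prop:leaf}.}
It suffices to show that a single tree has $n\det(A_b)^{1/2}\ge n^c$ with probability tending to one. By Markov's inequality, this then holds for at least half of the trees, with probability tending to one. Concavity of $\det^{1/d}$ gives $n\det(U)^{1/2}\ge2^{-d/2}n^c$. Since $U\preceq dI$ and $h$ is constant, both bounds in (A4) follow.

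(a) Almost surely $A_b$ is nonsingular, and the mean of $(X_i-x)^TA_b^{-1}(X_i-x)$ over the leaf is $d$. So half of the leaf lies in an ellipsoid of volume $C\det(A_b)^{1/2}$. By (\ref{eq:vc}), $n^{c_0}/2\le Cn\det(A_b)^{1/2}+C\log n$.

(b) We show that $\det(A_b)^{1/2}\ge(\log n)^{-C}/s$. For the large boxes in the proof of Lemma \ref{lem:net}, this follows from (\ref{eq:large}). A small box holds at most $C(\log n)^d$ points, all in $\mathcal Z$. So it is enough to show that any $d$ points of $S_b$ in $\mathcal Z$, written as $x+y_1,\ldots,x+y_d$, satisfy $|\det(y_1,\ldots,y_d)|\ge(\log n)^{-C}/s$.

Let $\pi_n=1/\{s(\log n)^d\}$. The expected number of points of $S_b$ with $\prod_j|X_{ij}-x_j|\le\pi_n$ is $O(1/\log n)$, so we may ignore such points. Divide the remaining $d$-tuples into dyadic cells $2^{-k_{ij}-1}<|y_{ij}|\le2^{-k_{ij}}$. On one cell, the determinant is a homogeneous multilinear polynomial of degree $d$ in the variables $2^{k_{ij}}y_{ij}\in[-1,1]$. The geometric mean of the absolute values of its $d!$ coefficients is $(\prod_{i,j}2^{-k_{ij}})^{1/d}\ge\pi_n$. So some coefficient is at least $\pi_n$ in absolute value.

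If such a polynomial $f$ has a coefficient equal to 1, then $|f|\le t$ on at most a fraction $dt^{1/d}$ of the cube. This follows by induction on $d$: write $f=yf_1+f_0$ for a variable $y$ in that monomial, and split according to whether $|f_1|\le t^{(d-1)/d}$. Each cell fills a fixed fraction of its cube. The cells that meet $(\mathcal Z-x)^d$ have total volume at most $C\{(\log n)^d/s\}^d$. Hence the expected number of tuples with absolute determinant below $t\pi_n$ is at most $C(\log n)^{d^2}t^{1/d}$. Taking $t=(\log n)^{-d^3-d}$ finishes the proof.
\done

{\sc Proof of Corollary \ref{cor:ci}.}
(a) The weights reproduce affine functions at $x$. On $D(\hat V)$ we have $(z_j-x_j)^2\le C\hat V_{jj}$, so the first-order Taylor remainder of $\mu$ is at most $C\sum_{j\in\mathcal S}\hat V_{jj}$. By Lemma \ref{lem:weights}, $\sum_i|v_i(\hat V)|\le CN(\hat V)^{1/2}$. Hence $(\bar\theta-\mu(x))/\se\stackrel{P}{\to}0$, and Theorem \ref{thm:clt} applies.

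(b) Here $\log h$ is an affine function of $\log\det U$ and $\log\tr U$, with slopes free of $n$, so it is Lipschitz. The equation for $h$ and the bound on $\det H_x$ give $\|hH_x\|^{d+4}\le n^{-c_0}$. So no eigenvalue is truncated in $N(\hat V)$, and
$$
N(\hat V)=\frac1{(\tr\hat V)^2\log n}\ge\frac{n^{4c_0/(d+4)}}{d^2\log n}.
$$
With probability tending to one, $\tr U\ge\min_i|X_i-x|^2\ge n^{-4}$ and $\lambda_{\min}(H_x)\ge\|H_x\|/n$. Thus (A4) holds. Finally, $N(\hat V)^{1/2}\tr\hat V=(\log n)^{-1/2}$, so (a) applies.
\done

\subsection*{A.7\quad Proof of Theorem \ref{thm:sharp}}

The interval misses $\mu(x)$ exactly when $|Z(U)|>z_{\alpha/2}$. In both parts of the theorem, $s\ge cn/\log n$. Let $\gamma=1/(30d)$.

{\em Preliminaries.}
Consider positive definite matrices $G$ with eigenvalues in $[n^{-3\gamma},n^{-\gamma/2}]$, so that $\det G\ge n^{-0.1}$. Let $\mathcal B(G)$ be the box centered at $x$ whose axes are eigenvectors of $G$ and whose half-widths are $\sqrt3\lambda_j(G)$. When $G$ is a multiple of $I$, we use the coordinate axes. The box lies in $[0,1]^d$, a tree can isolate it with $2d$ cuts, and the uniform law on it has covariance $G^2$. Put
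$$
k_G(z)=\frac{K(G^{-1}(z-x))}{\|K\|_2(\det G)^{1/2}},\qquad v_i^0(G)=n^{-1/2}k_G(X_i).
$$
Then $k_G$ has norm one in $L^2$.

Fix a list of at most $n^2$ such matrices, and a subsample $S$. By Hoeffding's inequality, an average of a bounded function over $S$ or over $[n]$ is within $n^{-0.4}$ of its mean, except with probability $\exp(-n^c)$. So, with an exceptional probability of that form, all $G,G'$ in the list satisfy:
\begin{enumerate}
\item[(P1)] the leaf cut from $S$ by $\mathcal B(G)$ has a matrix $A$ with $\rho(A,G^2)=O(n^{-0.3})$;
\item[(P2)] $v_i(G^2)=v_i^0(G)\{1+O(n^{-0.3})\}$ for all $i$;
\item[(P3)] $\sum_{i\in S}v_i^0(G)v_i^0(G')=p\{\langle k_G,k_{G'}\rangle+O(n^{-0.3})\}$, and the same holds with $[n]$ and 1 in place of $S$ and $p$.
\end{enumerate}
For (P2), note that the mean of the matrix $\Gamma_1(0)$ in Lemma \ref{lem:weights} is block diagonal, by the symmetry of $K$. The rules below use only boxes from such a list. By Markov's inequality, the fraction of trees that violate (P1) is $O_P(\exp(-n^c))$. These trees have a negligible effect on $U$, and (A4) holds.

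By Lemma \ref{lem:weights}, (\ref{eq:sob}) and the triangle inequality for the sub-Gaussian norm, we also have:
\begin{enumerate}
\item[(P4)] given a design as in Lemma \ref{lem:weights}, and for each fixed admissible $V$, the variable $\sup_Q|\nabla_\Delta Z(V_\Delta)|$ has sub-Gaussian norm at most $C$.
\end{enumerate}

Say that the forest is {\em small} if $B\le n^\gamma$ in part (i), or if $B\le\log n$ in part (ii). Otherwise it is {\em large}. We treat the two resulting subsequences of $n$ separately.

\medskip

{\em Small forests.}
We choose $G_1,\ldots,G_M$ with eigenvalues in $[n^{-2\gamma},n^{-\gamma}]$ such that $\langle k_{G_j},k_{G_l}\rangle\le1/2$ for $j\ne l$. Let $C_0$ be a large constant.

For (ii), take $G_j=C_0^{-j}n^{-\gamma}I$. The inner products are at most $CC_0^{-d/2}$, and $M\asymp\log n$.

For (i), give $G_j$ one eigenvalue $n^{-2\gamma}$, and let the others equal $n^{-\gamma}$. Place the short axes in one quadrant of a fixed plane, with angular spacing $C_0n^{-\gamma}$. Two supports at angle $\vartheta$ overlap in at most a fraction $Cn^{-\gamma}/\sin\vartheta$ of their volume. So the inner products are at most $C/C_0$, and $M\asymp n^\gamma$.

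In both cases $M\to\infty$ and $p\log M\ge c$.

Let $G_0=n^{-3\gamma}I$ and fix a small $\pi_0>0$. Using its seed, a tree is {\em active} with probability $\pi_0/B$. An inactive tree returns $\mathcal B(G_0)$. An active tree with subsample $S$ computes
$$
\zeta_j=\sum_{i\in S}v_i^0(G_j)Y_i,\qquad j=1,\ldots,M,
$$
and returns $\mathcal B(\sqrt B\,G_{\hat\jmath})$, where $\hat\jmath$ maximizes $\zeta_j$.

Suppose that no tree is active. Then $\rho(U,G_0^2)\stackrel{P}{\to}0$, and by (P4) the conditional probability of a miss tends to $\alpha$.

Suppose that exactly one tree is active. By (P1), $\rho(U,G_{\hat\jmath}^2)=O_P(n^{-2\gamma})$. By (P4), the gradients around all the $G_j^2$ are simultaneously $O_P(\sqrt{\log n})$. By (P2) and (P3), each difference $Z(G_j^2)-\sum_iv_i^0(G_j)\epsilon_i$ is conditionally Gaussian with standard deviation $O(n^{-0.3})$. Therefore
$$
Z(U)=\max_j\zeta_j+\sum_{i\notin S}v_i^0(G_{\hat\jmath})\epsilon_i+o_P(1).
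$$
Given the design, $S$ and the errors in $S$, the sum is centered normal with variance $1-p+o(1)$. Given the design and $S$, the $\zeta_j$ are centered Gaussian. By (P3), their variances are at most $2p$, and $\E(\zeta_j-\zeta_l)^2\ge p/2$ for $j\ne l$.

Sudakov's inequality gives $\E\max_j\zeta_j\ge c\sqrt{p\log M}$. The variance of a Gaussian maximum is at most the largest variance. So $\max_j\zeta_j\ge c\sqrt{p\log M}\ge c_1$ with probability tending to one, for a constant $c_1>0$. Along a subsequence on which $p$ stays away from zero, the maximum diverges and the probability of a miss tends to one. Along a subsequence on which $p\to0$, that probability is at least $\P(|N(c_1,1)|>z_{\alpha/2})-o(1)$. Hence it is at least $\alpha+c_2-o(1)$, where $c_2>0$ does not depend on $\pi_0$.

Exactly one tree is active with probability at least $\pi_0(1-\pi_0)$. Two or more are active with probability at most $\pi_0^2$. So the overall probability of a miss is at least
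$$
\alpha+c_2\pi_0(1-\pi_0)-\pi_0^2-o(1).
$$
For small $\pi_0$, this stays above $\alpha$ by a fixed amount.

\medskip

{\em Large forests.}
In both parts we now have $B\to\infty$ and $p\log(B\wedge n)\ge c$. We use only axis-parallel cubes.

Let $r=n^{-2\gamma}$, $k_t=k_{re^tI}$ and $\dot k=\partial_tk_t|_{t=0}$. By scaling, neither $\nu=\|\dot k\|_2$ nor $\chi(t)=\langle k_t,\dot k\rangle/\nu$ depends on $n$. We have $\nu>0$ because $\dot k(x)\ne0$. Since $\|k_t\|_2=1$ and $\|\partial_tk_t\|_2=\nu$ for all $t$,
$$
\chi(0)=0,\qquad\chi'(0)=\nu,\qquad|\chi(t)|\le\nu|t| .
$$
Let $w_i=n^{-1/2}\dot k(X_i)/\nu$ and $W=\sum_iw_i\epsilon_i/|w|$. Then $W$ is standard normal and independent of the design, and $|w|\stackrel{P}{\to}1$.

Put $q=p/2$ and fix a small $\lambda>0$. A tree draws $n'\sim\mathrm{Binomial}(n,q)$ and keeps a random subset $S'$ of its subsample, of size $n'\wedge s$. Up to an event of probability $e^{-cs}$, whose effect on $U$ is negligible, $S'$ contains each of the $n$ observations independently with probability $q$. The tree computes
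$$
T=\frac\lambda q\sum_{i\in S'}w_iY_i-\frac{\lambda^2(1-q)}{2q}.
$$
Let $\bar T$ be $T$ clipped to $[-2\gamma\log n,2\gamma\log n]$ and rounded toward zero to a multiple of $1/n$. The tree returns $\mathcal B(re^{\bar T/2}I)$.

Let $\E_*$ denote expectation under independent sampling of $S'$, given the data. Put $y_i=\lambda w_i\epsilon_i/q$. We have $1/q\le C\log n$, $\max_i|y_i|=O_P(n^{-0.4})$ and $\sum_iw_i^2\epsilon_i^2=1+O_P(n^{-0.4})$. A second-order expansion gives, for $j=1,2$,
\begin{align*}
\log\E_*e^{jT}&=\sum_i\log(1-q+qe^{jy_i})-\frac{j\lambda^2(1-q)}{2q}\\
&=j\lambda W+\frac{(j^2-j)\lambda^2(1-q)}{2q}+o_P(1).
\end{align*}
Thus $\E_*e^T=e^{\lambda W}+o_P(1)$. Since $1/q\le C\log(B\wedge n)$, for small $\lambda$ we also have $\E_*e^{2T}=O_P((B\wedge n)^\gamma)$. Clipping changes $\E_*e^T$ by at most $n^{-2\gamma}(1+\E_*e^{2T})=o_P(1)$, and rounding changes it by a factor $1+O(1/n)$. The average of $e^{\bar T}$ over the trees has conditional variance $O_P(B^{\gamma-1})=o_P(1)$. With (P1), this gives
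$$
\rho(U,\ r^2e^{\lambda W}I)\stackrel{P}{\to}0 .
$$
Since $W=O_P(1)$, we can apply (P4) at a bounded number of multiples of $r^2I$. We get $Z(U)=Z(r^2e^{\lambda W}I)+o_P(1)$.

For each fixed $t$, $Z(r^2e^{2t}I)$ and $W$ are jointly normal given the design, with mean zero and variance one. By (P2) and the law of large numbers, their correlation converges in probability to $\chi(t)$. Condition on $W$ and use dominated convergence. The probability of a miss tends to $\E\,\psi(\chi(\lambda W/2),W)$, where
$$
\psi(a,u)=\P\bigl(|N(au,\,1-a^2)|>z_{\alpha/2}\bigr).
$$
Let $c_\alpha=z_{\alpha/2}\varphi(z_{\alpha/2})>0$, where $\varphi$ is the standard normal density. Taylor's theorem gives $\psi(a,u)=\alpha+c_\alpha(u^2-1)a^2+o(a^2)$ for fixed $u$. It also gives $|\psi(a,u)-\alpha|\le Ca^2(1+u^2)$ for all $|a|\le1$ and all $u$. Since $\E[W^2(W^2-1)]=2$, dominated convergence yields
$$
\E\,\psi(\chi(\lambda W/2),W)=\alpha+\tfrac12c_\alpha\nu^2\lambda^2+o(\lambda^2)\qquad\text{as }\lambda\to0 .
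$$
This exceeds $\alpha$ for a small fixed $\lambda$, which completes the proof.
\done

\end{document}
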